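\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Col}{Col}
\DeclareMathOperator{\Supp}{Supp}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\krank}{krank}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\An}{A^{\odot n}}

\title{Why Does a Matching Identify an Overcomplete Topic Model?\\
A Short Proof from a Single Zero--One Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anandkumar, Hsu, Janzamin and Kakade showed that a non-degenerate $n$-persistent topic model is generically identifiable from its moments if its topic-word matrix has a perfect $n$-gram matching and a large Kruskal rank. We give a short, self-contained proof. It consists of one computation at the zero--one incidence matrix of the matching, which a nonzero minor extends to almost every matrix with the given sparsity pattern. The proof involves no graph expansion, and it shows that the Kruskal rank hypothesis can be dropped. A one-pass greedy argument then gives their theorem for random sparsity patterns, with a smaller failure probability and no upper bound on the degrees.
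\end{abstract}

\section{Introduction}

A topic model is \emph{overcomplete} if its number of topics $q$ exceeds its vocabulary size $p$. The columns of the topic-word matrix $A\in\R^{p\times q}$ are then linearly dependent, and it is unclear whether the observed moments determine them. Anandkumar, Hsu, Janzamin and Kakade~\cite{AHJK} studied this question for models in which each topic persists over $n\ge2$ consecutive words. They found conditions on $A$ that give identifiability however the topics are correlated. In this paper, we prove their theorems by a simpler route.

\subsection{Summary of results}

\paragraph{Deterministic conditions:}
The main theorem of~\cite{AHJK} has three hypotheses. The topic proportions are non-degenerate. The topics can be assigned distinct sets of $n$ words from their supports, an assignment called a \emph{perfect $n$-gram matching}. Finally, $\krank(A)\ge d_{\max}^n$, where $\krank$ is the Kruskal rank and $d_{\max}$ is the size of the largest support. Theorem~\ref{thm:det} reaches the conclusion from the first two hypotheses. The third forces $d_{\max}\le p^{1/n}$, whereas here the supports may be as large as the vocabulary. Uniqueness holds among all models with at most $q$ topics, sparse or not.

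\paragraph{Random structures:}
Theorem~\ref{thm:rand} covers random supports with $q\le(cp/n)^n$ and degrees at least of order $\log p$. It contains the random identifiability theorem of~\cite{AHJK}, including its explicit probability bound.

\subsection{Overview of techniques}

\paragraph{The original argument:}
The moments reveal the span of the tensors $a_1^{\otimes n},\dots,a_q^{\otimes n}$, where the $a_j$ are the columns of $A$. One then tries to recognize these tensors inside their span. We take this reduction from~\cite{AHJK}. There, combinations of few columns are excluded by tensor rank and Kruskal rank. Combinations of many columns are excluded by sparsity, which requires an expansion property of a graph on $n$-tuples of words and a null space property for square submatrices with algebraically dependent entries. The random case requires, in addition, a recursive construction of the matching, Hall's theorem, a concentration bound and an estimate of the Kruskal rank.

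\paragraph{One matrix suffices:}
We instead count polynomials. Take the forms of degree $n$ that vanish at the columns of $A$, and the span of their multiples in a large degree. If this span has codimension at most $q$, the forms have no room for a further common zero, so no further tensor $u^{\otimes n}$ lies in the span of the $a_j^{\otimes n}$. The codimension bound is certified by nonzero minors, and so it need only be checked at one matrix. We use the incidence matrix of the matching. Its columns satisfy
\[
z_i^2=z_i,\qquad z_1+\dots+z_p=n,
\]
and these relations give the bound in a few lines.

\subsection{Related works}

\paragraph{Rank-one tensors in a subspace:}
For \emph{dense} generic vectors, the absence of further rank-one tensors from the span follows from the generalized trisecant lemma. See Kileel and Pereira~\cite[Proposition~3.2]{KP}, and Wang and Seigal~\cite{WS}. That lemma concerns general points of one irreducible variety, so it does not cover columns confined to different coordinate subspaces. Johnston, Lovitz and Vijayaraghavan~\cite{JLV} give efficient linear-algebraic certificates, also for general points of an irreducible variety.

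\paragraph{Origins of the tools:}
The ideal generated by the forms of one degree through a finite set is the \emph{chopped ideal} of Gesmundo, Kayser and Telen~\cite{GKT}. They relate its Hilbert function to tensor decomposition and use semicontinuity to pass from examples to general points. Our codimension is a value of that function. Proving generic identifiability from one example is a standard method~\cite{AMR}, and zero--one vectors witness linear independence in~\cite[Lemma~4.4]{WS}. Identity~\eqref{eq:rec} below is a homogeneous form of a relation familiar from the proof complexity of knapsack~\cite{Gri}; see also~\cite[Appendix~C]{LPWY}. Our contribution is the observation that a perfect $n$-gram matching is itself an example at which the Hilbert function can be bounded by hand. In the random case we use the usual hashing device of trying several random candidates. The case of one candidate is~\cite[Remark~10]{AHJK}.

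\paragraph{Other identifiability criteria:}
Wang and Yuan~\cite{WY} use supports to certify uniqueness of nonnegative sums of rank-one tensors. Nguyen and Ho~\cite{NH} treat Dirichlet admixtures with $2q$ words per document. These settings differ from the persistent model, and we know of no proof of the theorems of~\cite{AHJK} other than that of their authors. None of the cited results is used in our proofs.

\section{Model}

\paragraph{Notation:}
We write $[p]=\{1,\dots,p\}$, $\Col$ for column space, $\Supp$ for support and $\otimes$ for the Kronecker product. The \emph{$n$-gram matrix} of $A=[a_1|\cdots|a_q]$ is
\[
\An:=[a_1^{\otimes n}|\cdots|a_q^{\otimes n}]\in\R^{p^n\times q}.
\]
Throughout, $n\ge2$ and $r\ge1$ are integers.

\paragraph{Persistent topic model:}
A vector $h$ of topic proportions is drawn from some distribution on the probability simplex in $\R^q$. Given $h$, a document consists of $2r$ independent blocks of $n$ words each. A block picks topic $j$ with probability $h_j$, and its words are then independent random vectors in $\R^p$ with mean $a_j$. Discrete words are encoded as basis vectors, in which case $a_j$ is a probability vector, but we allow any real $A$. With the words listed as $x_1,\dots,x_{2rn}$, the observed and hidden moments are
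\[
M^{(n)}_{2rn}(x):=\E\bigl[(x_1\otimes\dots\otimes x_{rn})(x_{rn+1}\otimes\dots\otimes x_{2rn})^\top\bigr],
\qquad
M_{2r}(h):=\E\bigl[h^{\otimes r}(h^{\otimes r})^\top\bigr].
\]

\section{Sufficient Conditions for Generic Identifiability}

A sparsity pattern is a list of sets $S_1,\dots,S_q\subseteq[p]$. It defines the linear space
\[
V:=\{A\in\R^{p\times q}:\Supp(a_j)\subseteq S_j\text{ for all }j\}.
\]
A property holds for \emph{generic} $A$ if it holds outside a set of Lebesgue measure zero in $V$. A matrix is in \emph{canonical form} if its columns have norm one, for some fixed norm.

\begin{definition}[Identifiability]
The model $(A,h)$ is \emph{identifiable} from $M^{(n)}_{2rn}(x)$ if the following holds for every $n$-persistent model $(A',h')$ with at most $q$ topics and the same observed moment. The matrix $A'$ equals $A$ up to permutation and nonzero scaling of columns. Moreover, if both matrices are in canonical form, then $M_{2r}(h')=M_{2r}(h)$ after the same permutation of the topics.
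\end{definition}

Some bound on the number of competing topics is unavoidable, since a topic can always be split into two copies.

\begin{condition}[Non-degeneracy]\label{c:nd}
No nonzero $w\in\R^q$ satisfies $w^\top h=0$ almost surely. Equivalently, $\E[hh^\top]$ is invertible.
\end{condition}

The assumption in~\cite{AHJK} is that $M_{2r}(h)$ has full rank. For $r\ge2$ this should be read as full rank on symmetric tensors, since the matrix has repeated rows. On either reading it implies Condition~\ref{c:nd}, because $w^\top h=0$ almost surely gives $M_{2r}(h)w^{\otimes r}=0$.

\subsection{Deterministic conditions for generic identifiability}

\begin{condition}[Perfect $n$-gram matching]\label{c:match}
There are pairwise distinct sets $T_1,\dots,T_q$ with $T_j\subseteq S_j$ and $|T_j|=n$.
\end{condition}

This restates Condition~2 of~\cite{AHJK}: the set $T_j$ consists of the words matched to topic $j$.

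\begin{theorem}[Generic identifiability]\label{thm:det}
Suppose the sparsity pattern satisfies Condition~\ref{c:match}. Then for generic $A$, for every $h$ satisfying Condition~\ref{c:nd} and for every $r\ge1$, the model $(A,h)$ is identifiable from $M^{(n)}_{2rn}(x)$.
\end{theorem}

This is~\cite[Theorem~1]{AHJK} without the Kruskal rank hypothesis. The proof is in Appendix~\ref{app:det}.

\subsection{Analysis under random topic-word graph structures}

Now let the $S_j$ be independent, with $S_j$ uniform among the subsets of $[p]$ of size $d_j$. Given the pattern, $A$ is drawn from an absolutely continuous distribution on $V$. Put $d_{\min}:=\min_jd_j$.

\begin{condition}[Size and degree]\label{c:rand}
For some $0<c<1$ and $\beta>(n-1)/\log(1/c)$,
\[
q\le(cp/n)^n\qquad\text{and}\qquad d_{\min}\ge\max\{n,\ 2\beta n\log p\}.
\]
\end{condition}

\begin{theorem}[Random identifiability]\label{thm:rand}
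Assume Conditions~\ref{c:nd} and~\ref{c:rand}, and let $\beta':=\beta\log(1/c)-n+1>0$. Then $(A,h)$ is identifiable from $M^{(n)}_{2rn}(x)$ with probability at least $1-(c/n)^np^{-n\beta'}$.
\end{theorem}

The proof is in Appendix~\ref{app:rand}.

\begin{remark}[Comparison of constants]
Theorem~2 of~\cite{AHJK} has the same size condition and the same $\beta$ and $\beta'$. Its hypotheses include $d_{\min}\ge\alpha\log p$ with $\alpha>\max\{2n^2(\beta\log(1/c)+1),\,2\beta n\}$. This implies our degree condition, since the size condition forces $p>n\ge2$. Its failure probability is $\gamma p^{-\beta'}$ with $\gamma>e^2c^{n-1}/n^n>(c/n)^n$, which is larger than ours. Its further hypothesis $d_{\max}\le(cp)^{1/n}$ is not needed.
\end{remark}

\section{Identifiability via Uniqueness of Tensor Decompositions}

We first record what the moment reveals about the $n$-gram matrix. Formula~\eqref{eq:moment} is due to~\cite{AHJK}. Let $F$ be the observed moment reshaped into a $p^n\times p^{(2r-1)n}$ matrix, with rows indexed by the first block of words.

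\begin{lemma}[Moment characterization]\label{lem:moment}
With $B:=\An$, we have
\begin{equation}\label{eq:moment}
M^{(n)}_{2rn}(x)=B^{\otimes r}M_{2r}(h)(B^{\otimes r})^\top
\end{equation}
and $\Col(F)\subseteq\Col(B)$. Under Condition~\ref{c:nd}, $\Col(F)=\Col(B)$.
\end{lemma}

Uniqueness of the decomposition~\eqref{eq:moment} will follow from the next statement, which involves only $A$.

\begin{theorem}[Rank-one tensors in the span]\label{thm:span}
Under Condition~\ref{c:match}, a generic $A\in V$ has the following properties.
\begin{itemize}
\item[(i)] $\An$ has full column rank.
\item[(ii)] If $u\in\R^p$ and $u^{\otimes n}\in\Col(\An)$, then $u$ is a multiple of a column of $A$.
\end{itemize}
\end{theorem}

\begin{remark}[Normalized columns]
Properties (i) and (ii) are unaffected by rescaling columns. By Fubini's theorem they also hold for almost every matrix in $V$ whose columns are probability vectors, or unit vectors. Theorems~\ref{thm:det} and~\ref{thm:rand} therefore hold under these normalizations too.
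\end{remark}

\section{Proof Techniques and Auxiliary Results}

\subsection{Analysis of deterministic structures}

Let $P_k$ be the space of real forms (homogeneous polynomials) of degree $k$ in $z_1,\dots,z_p$. Fix $D:=p+q$, and define
\begin{align*}
I(A)&:=\{f\in P_n: f(a_1)=\dots=f(a_q)=0\},\\
J(A)&:=\Span\{gf: g\in P_{D-n},\ f\in I(A)\}\subseteq P_D .
\end{align*}
Codimensions are taken in $P_D$. Let $A_0$ be the matrix whose $j$-th column is the indicator vector of $T_j$. It belongs to $V$ because $T_j\subseteq S_j$.

\begin{lemma}[The incidence matrix]\label{lem:witness}
$\codim J(A_0)\le q$.
\end{lemma}

To obtain Theorem~\ref{thm:span}, we show that this bound passes to generic $A\in V$, and that a failure of (ii) would force codimension at least $q+1$.

\subsection{Analysis of random structures}

Since Theorem~\ref{thm:det} asks only for a matching, the random case needs only the following estimate.

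\begin{lemma}[Greedy matching]\label{lem:greedy}
Suppose $\ell:=\lfloor d_{\min}/n\rfloor\ge1$. The random pattern violates Condition~\ref{c:match} with probability at most $q\bigl(q/\binom pn\bigr)^{\ell}$.
\end{lemma}

\appendix
\section*{Appendix}

\section{Proof of Deterministic Identifiability Result (Theorem~\ref{thm:det})}\label{app:det}

\subsection{Rank-one tensors in the span}

For $U\subseteq[p]$, write $z^U:=\prod_{i\in U}z_i$. If $|U|=n$, the value of $z^U$ at the $j$-th column of $A_0$ is $1$ when $U=T_j$ and $0$ otherwise.

\begin{proof}[Proof of Lemma~\ref{lem:witness}]
Put $s:=(z_1+\dots+z_p)/n$ and $m_U:=z^Us^{D-|U|}$, and write $\equiv$ for congruence modulo $J(A_0)$.

At every column of $A_0$ we have $s=1$ and $z_i\in\{0,1\}$, so $z_i^2-z_is$ vanishes there. Since $n\ge2$, its multiples of degree $n$ lie in $I(A_0)$, and hence its multiples of degree $D$ lie in $J(A_0)$. We may therefore replace a factor $z_i^2$ by $z_is$. Doing so repeatedly shows that each monomial of degree $D$ is congruent to some $m_U$.

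Since $D>p$, each $m_U$ contains a factor $s$. Expanding that factor gives
\[
n\,m_U=\sum_{i=1}^p z_i\,z^Us^{D-|U|-1}\equiv|U|\,m_U+\sum_{i\notin U}m_{U\cup\{i\}},
\]
that is,
\begin{equation}\label{eq:rec}
(n-|U|)\,m_U\equiv\sum_{i\notin U}m_{U\cup\{i\}}.
\end{equation}
We show by downward induction on $|U|$ that $m_U$ is congruent to a linear combination of $m_{T_1},\dots,m_{T_q}$. If $|U|\ne n$, this follows from~\eqref{eq:rec}, whose right side is empty when $U=[p]$. If $|U|=n$, then either $U$ is one of the $T_j$, or $z^U\in I(A_0)$ and $m_U\equiv0$. Thus $q$ elements span $P_D/J(A_0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:span}]
\emph{From $A_0$ to generic $A$.}
Let $t(z):=(z^{T_1},\dots,z^{T_q})^\top$ and $K(A):=[t(a_1)|\cdots|t(a_q)]$. This is a $q\times q$ submatrix of $\An$, and $K(A_0)$ is the identity because the $T_j$ are distinct. For $f\in I(A_0)$, define a form of degree $n$ by
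\[
f^A(z):=\det\begin{bmatrix} f(z)&f(a_1)&\cdots&f(a_q)\\ t(z)&t(a_1)&\cdots&t(a_q)\end{bmatrix}.
\]
Its coefficients are polynomials in $A$. It lies in $I(A)$, since two columns coincide when $z=a_j$. Expanding along the first row shows that $f^{A_0}=f$.

Let $N:=\dim P_D-q$. By Lemma~\ref{lem:witness}, there are $N$ linearly independent products $g_kf_k$ with $g_k\in P_{D-n}$ and $f_k\in I(A_0)$. Hence some $N\times N$ minor $\Delta(A)$ of the coefficient matrix of the forms $g_kf_k^A\in J(A)$ is nonzero at $A_0$. So $\Delta(A)\det K(A)$ is a nonzero polynomial on $V$, and its zero set has measure zero. Fix $A$ outside that set. Then (i) holds and $\codim J(A)\le q$.

\emph{No further rank-one tensor.}
Suppose that $u^{\otimes n}\in\Col(\An)$ and that $u$ is not a multiple of any column. A form of degree $n$ is a linear function of $z^{\otimes n}$, so every element of $I(A)$ vanishes at $u$. Hence $J(A)$ lies in the kernel of the evaluation map
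\[
P_D\to\R^{q+1},\qquad g\mapsto\bigl(g(u),g(a_1),\dots,g(a_q)\bigr).
\]
By (i) and the choice of $u$, any two of the vectors $u,a_1,\dots,a_q$ are linearly independent. Fix one of them, say $v$. For each of the other $q$, choose a linear form that vanishes at it but not at $v$. Multiply these forms, repeating a factor to reach degree $D$. The product is nonzero at $v$ and zero at the other $q$ vectors. The evaluation map is thus onto, and $\codim J(A)\ge q+1$, a contradiction.
\end{proof}

\subsection{From the span to the model}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
Given $h$, the blocks are independent, and the Kronecker product of the words of a block has mean $\sum_jh_ja_j^{\otimes n}=Bh$. This gives~\eqref{eq:moment} and
\[
F=\E\bigl[(Bh)\bigl((Bh)^{\otimes(2r-1)}\bigr)^\top\bigr],
\]
so $\Col(F)\subseteq\Col(B)$. If $w^\top F=0$, then $\E[(w^\top Bh)^{2r}]=w^\top Fw^{\otimes(2r-1)}=0$. Under Condition~\ref{c:nd} this forces $w^\top B=0$, so the two column spaces are equal.
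\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Let $A$ satisfy (i) and (ii) of Theorem~\ref{thm:span}. Let $(A',h')$ have at most $q$ topics and the same observed moment, and put $B:=\An$ and $B':=(A')^{\odot n}$. By Lemma~\ref{lem:moment},
\[
\Col(B)=\Col(F)\subseteq\Col(B').
\]
The left side has dimension $q$. So $B'$ has exactly $q$ columns, they are independent, and $\Col(B')=\Col(B)$. By (ii), each column of $A'$ is a multiple of a column of $A$. By independence, these multiples are nonzero and no column of $A$ is used twice. After relabeling, $a'_j=\lambda_ja_j$ with $\lambda_j\ne0$.

If both matrices are in canonical form, then $\lambda_j=\pm1$. Since $B^{\otimes r}$ has a left inverse, \eqref{eq:moment} shows that corresponding entries of $M_{2r}(h)$ and $M_{2r}(h')$ agree up to sign. Both are nonnegative, so they are equal.
\end{proof}

\section{Proof of Random Identifiability Result (Theorem~\ref{thm:rand})}\label{app:rand}

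\begin{proof}[Proof of Lemma~\ref{lem:greedy}]
Generate the supports independently as follows. For topic $j$, draw $\ell$ independent uniform $n$-subsets of $[p]$, called its candidates. Their union has at most $n\ell\le d_j$ elements. Let $S_j$ be a uniformly chosen set of size $d_j$ containing this union. The law of $S_j$ is invariant under permutations of $[p]$, so it is uniform, as required.

Go through the topics in order, and let $T_j$ be the first candidate of topic $j$ that has not been assigned earlier, if there is one. Fewer than $q$ sets have been assigned earlier, and they are independent of the candidates of topic $j$. Hence this step fails with probability at most $\bigl(q/\binom pn\bigr)^\ell$. Summing over $j$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rand}]
Since $\binom pn\ge(p/n)^n$, we have $q/\binom pn\le c^n$. Since $d_{\min}\ge n$, we have $\ell\ge d_{\min}/(2n)\ge\beta\log p$. By Lemma~\ref{lem:greedy}, Condition~\ref{c:match} fails with probability at most
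\[
(cp/n)^n\,c^{\,n\beta\log p}=(c/n)^n\,p^{-n(\beta\log(1/c)-1)}\le(c/n)^n\,p^{-n\beta'},
\]
where the last step uses $n\ge2$. Given any pattern that satisfies Condition~\ref{c:match}, Theorem~\ref{thm:det} yields identifiability almost surely.
\end{proof}

\end{document}
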